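# Generalised Atoms in Asynchronous TeamLTL: A Complexity Dichotomy for Set Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontinen, Sandström and Virtema proved that, under set semantics, asynchronous TeamLTL with the Boolean disjunction has PSPACE-complete model checking and satisfiability problems. Their bound covers every fixed downward closed generalised atom. We show that it extends to no other atom. Adding to TeamLTL any single generalised atom that is not downward closed, such as inclusion or nonemptiness, makes both problems complete for the non-elementary class TOWER(poly). Here atoms take LTL-formulae as arguments and may occur anywhere, including on the left of until. The lower bound uses neither Boolean negation nor Boolean disjunction, and it holds with one proposition and a fixed two-state Kripke structure. The upper bound, for traces over a finite set of propositions given in the input, holds even with unrestricted Boolean negation.

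## 1 Introduction

Linear temporal logic (LTL) [15] describes a system one execution at a time. Many security requirements compare several executions, and such requirements are called *hyperproperties* [2]. They can be specified by quantifying over traces, as in HyperLTL [1], or by evaluating formulae on whole collections of traces, called *teams*. The second route leads to TeamLTL, due to Krebs et al. [12]. One of its attractions is that new atomic statements about teams can be added at will. For instance, the inclusion atom $(o,c)\subseteq(o,\neg c)$ says that each observed value of $o$ occurs with both values of the secret $c$.

Such additions are expensive when all traces advance synchronously. Lück [14] proved that the Boolean negation $\sim$ makes the logic as hard as third-order arithmetic. Virtema et al. [21] obtained undecidability from inclusion atoms together with the Boolean disjunction $⩔$.

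Kontinen, Sandström and Virtema [10] found a better behaved setting: an asynchronous, set-based semantics, called *lax* and written $\mathrm{TeamLTL}^l$. They showed that model checking and satisfiability for $\mathrm{TeamLTL}^l(⩔)$ are PSPACE-complete. This logic defines every downward closed generalised atom. For the left-downward closed fragment of $\mathrm{TeamLTL}^l(\sim)$ they gave a normal form and a TOWER(poly) upper bound, and they asked whether the bound is tight. They later matched both logics with fragments of HyperLTL [11].

These results leave open the cost of an atom that is not downward closed, although the inclusion atom is a motivating example in [10]. There are reasons to expect a moderate cost. In modal logic with inclusion atoms and lax semantics, model checking is P-complete [6] and satisfiability is EXPTIME-complete [7]. Lück's non-elementary lower bound for modal team logic [13] relies on nested Boolean negation.

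**Our contribution.** We determine the complexity of $\mathrm{TeamLTL}^l(\mathcal A)$ for every set $\mathcal A$ of explicitly given generalised atoms (Theorem 18). If all the atoms are downward closed, both decision problems are PSPACE-complete, which follows from [10]. In every other case, both are TOWER(poly)-complete.

The main work is the lower bound. From any atom that is not downward closed, we define a formula saying that a team is empty or contains traces of two different colours. With this formula a team can act as two pointers that move independently. The right side of until moves a pointer existentially, and the left side moves it universally, so alternation is available without negation. We then use Stockmeyer's nested counters [19]. Comparing such counters with two independent pointers is an idea from lower bounds for asynchronous products, due to Göller and Lin [5] and Göller, Jung and Lohrey [4].

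For the upper bound, the normal form of [10] is unavailable (Example 14). We translate instead to monadic second-order logic over the set of all traces with the shift map.

| Logic | Model checking and satisfiability | Reference |
|---|---|---|
| $\mathrm{TeamLTL}^l(\mathcal A)$, all atoms downward closed | PSPACE | [10] |
| $\mathrm{TeamLTL}^l(\mathcal A)$, some atom not downward closed | TOWER(poly) | Theorem 18 |
| left-downward closed $\mathrm{TeamLTL}^l(\sim,⩔)$ | TOWER(poly) | Corollary 12; upper bound in [10] |
| $\mathrm{TeamLTL}^l(\mathcal A,\sim,⩔)$ | TOWER(poly) | Theorem 18 |

*Table 1. Complexity under lax asynchronous semantics. Every entry is a completeness result.*

## 2 Preliminaries

Let AP be a finite set of propositions and let $\Sigma=2^{\mathrm{AP}}$. A *trace* is an element of $\Sigma^\omega$, and a *team* is a set of traces. The suffix of $t$ from position $j$ is written $t^j$.

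LTL-formulae are built from literals with $\wedge,\vee,\mathsf X,\mathsf G,\mathsf U$, and $\mathsf F\varphi$ stands for $\top\,\mathsf U\,\varphi$. The letters $\alpha,\beta$ always denote LTL-formulae. We write $\neg\alpha$ for the negation normal form of the negation of $\alpha$, and we use the other classical connectives on LTL-formulae accordingly. Our reductions negate only formulae of bounded $\mathsf U$-depth, so these abbreviations have polynomial size.

A *move* on a team $T$ is a function $f\colon T\to\mathcal P(\mathbb N)\setminus\{\emptyset\}$. Put
$$T[f]=\{t^j\mid t\in T,\ j\in f(t)\},\qquad T_f=\{t\in T\mid f(t)\ne\{0\}\}.$$
For $A\subseteq\mathbb N$, let ${\downarrow}A=\{i\mid i<j\text{ for some }j\in A\}$. For a move $g$ on $T_f$, we write $g<f$ if $g(t)\subseteq{\downarrow}f(t)$ and $\min g(t)\le\min f(t)$ for all $t\in T_f$.

**Definition 1 (Lax semantics [10]).** A team satisfies a literal if all its traces do, and conjunction is classical. Further,

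- $T\models\varphi\vee\psi$ iff $T=T_1\cup T_2$ for some $T_1\models\varphi$ and $T_2\models\psi$;
- $T\models\mathsf X\varphi$ iff $\{t^1\mid t\in T\}\models\varphi$;
- $T\models\mathsf G\varphi$ iff $T[f]\models\varphi$ for all moves $f$;
- $T\models\varphi\,\mathsf U\,\psi$ iff there is a move $f$ such that $T[f]\models\psi$ and, unless $T_f=\emptyset$, we have $T_f[g]\models\varphi$ for all $g<f$.

The optional connectives $⩔$ and $\sim$ are classical disjunction and negation at the level of teams.

**Definition 2.** A *generalised atom* of arity $m$ is a nonempty set $B$ of subsets of $\{0,1\}^m$. It gives formulae $[\alpha_1,\dots,\alpha_m]_B$, where
$$T\models[\alpha_1,\dots,\alpha_m]_B\iff\{(\llbracket\alpha_1\rrbracket_t,\dots,\llbracket\alpha_m\rrbracket_t)\mid t\in T\}\in B.$$
Here $\llbracket\alpha\rrbracket_t$ is the truth value of $\alpha$ on $t$. The atom is *downward closed* if $B$ is closed under subsets.

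We write $\mathrm{TeamLTL}^l(\cdots)$ for the extension by the listed atoms and connectives. The set $B$ is written out in the formula, which matters only for infinite families of atoms.

Let $\exists\beta$ abbreviate ${\sim}\neg\beta$. A formula is *quasi-flat* if it is a Boolean disjunction of formulae $\alpha\wedge\bigwedge_j\exists\beta_j$. A formula of $\mathrm{TeamLTL}^l(\sim,⩔)$ is *left-downward closed* if $\sim$ occurs neither under $\mathsf G$ nor on the left of $\mathsf U$. We use three results of [10].

**Theorem 3 ([10, Theorems 5, 10 and 14]).**

1. $T\models\alpha$ iff $t\models\alpha$ for all $t\in T$.
2. A formula of $\mathrm{TeamLTL}^l(⩔)$ is equivalent to the Boolean disjunction of the LTL-formulae obtained by choosing one side of each occurrence of $⩔$.
3. Every left-downward closed formula has a quasi-flat equivalent.

The *model checking problem* asks whether the team $\mathrm{Traces}(K)$ of a given finite Kripke structure $K$ satisfies a given formula. The *satisfiability problem* asks whether some nonempty team does. In both problems AP is part of the input.

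Let $\exp_0(x)=x$, $\exp_{k+1}(x)=2^{\exp_k(x)}$ and $N_k=\exp_k(1)$. The class TOWER(poly) consists of the problems decidable in time $N_{P(|w|)}$ on input $w$, for some polynomial $P$. Hardness refers to polynomial-time many-one reductions.

## 3 Two Pointers from One Atom

### 3.1 Until with one classical side

Define
$$\Diamond_\alpha\varphi:=\alpha\,\mathsf U\,\varphi,\qquad\Box_\beta\varphi:=\neg\beta\wedge(\varphi\,\mathsf U\,\beta).$$
Outside LTL-formulae, the lower bound uses until only through the following lemma.

**Lemma 4.**

1. $T\models\Diamond_\alpha\varphi$ iff there is a move $f$ such that $T[f]\models\varphi$ and $t^i\models\alpha$ for all $t\in T$ and $i\in{\downarrow}f(t)$.
2. $T\models\Box_\beta\varphi$ iff each $t\in T$ has a first position $e(t)$ satisfying $\beta$, all these positions are positive, and, unless $T=\emptyset$, we have $T[g]\models\varphi$ for every move $g$ with $g(t)\subseteq[0,e(t))$ for all $t$.

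*Proof.* (1) If $g<f$, then $g(t)\subseteq{\downarrow}f(t)$. Conversely, given $i\in{\downarrow}f(t)$, the move with value $\{0,i\}$ at $t$ and $\{0\}$ on the rest of $T_f$ is below $f$. Now apply Theorem 3(1).

(2) Suppose $T\models\neg\beta$ and $f$ witnesses the until. Then $\min f(t)\ge e(t)\ge1$. Hence $T_f=T$, and every $g$ in the statement satisfies $g<f$. For the converse, take $f(t)=\{e(t)\}$. ∎

Call a formula *union closed* if its models are closed under arbitrary unions. This includes the empty union, so such a formula holds in the empty team.

**Lemma 5.** LTL-formulae are union closed, and $\wedge,\vee,\Diamond_\alpha,\Box_\beta$ preserve union closure.

*Proof.* The cases of LTL, $\wedge$ and $\vee$ are immediate. Let $T=\bigcup_kT_k$. If $f_k$ witnesses $T_k\models\Diamond_\alpha\varphi$, put $f(t)=\bigcup\{f_k(t)\mid t\in T_k\}$. Then $T[f]=\bigcup_kT_k[f_k]$, and $f$ is a witness by Lemma 4(1). For $\Box_\beta$, use Lemma 4(2) and $T[g]=\bigcup_kT_k[g{\restriction}T_k]$. ∎

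### 3.2 Detecting two colours

In Sections 3 and 4 we fix an atom $B$ that is not downward closed. Choose $R_0\subsetneq R_1$ with $R_1\in B$ and $R_0\notin B$, and put $r=\max(3,|R_1|)$.

We use a single proposition $p$. A *marker* is a position satisfying $\mu:=p\wedge\mathsf Xp$. The formulae $\mathsf X^{2j+1}p$ with $j\ge1$ are the *data bits*. Consider a concatenation of words
$$110\,a_10\,a_20\cdots a_m0\qquad(a_j\in\{0,1\}),$$
read as a sequence of truth values of $p$. Its markers are exactly the first positions of these words, and there the $j$th data bit has value $a_j$. So we can prescribe finitely many data bits freely at each marker, with the markers as far apart as we like.

Fix a number $h$ of levels, and reserve distinct data bits $d_0,\dots,d_h$. Define
$$s_k:=\mu\wedge d_1\wedge\dots\wedge d_k\quad(0\le k\le h),$$
$$c_1:=\mathsf{GF}(\mu\wedge d_0),\qquad c_2:=\neg c_1,\qquad\pi:=\mathsf{GF}s_h\wedge\mathsf G\Big(\mu\to\bigwedge_{0<l<r}\mathsf X^l\neg\mu\Big).$$
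A trace has *colour* $i$ if it satisfies $c_i$. It is *proper* if it satisfies $\pi$, and it is a *pointer* if it satisfies $\pi\wedge\mu$. Suffixes inherit colour and properness.

**Lemma 6.** There is a formula $\mathsf{Both}\in\mathrm{TeamLTL}^l(B)$, of size polynomial in $h$, that holds in $T$ iff $T$ consists of pointers and is either empty or contains both colours.

*Proof.* Fix $i\in\{1,2\}$. We first build a formula $\chi_i$ that holds in a nonempty team of proper traces iff the team contains colour $i$.

Let $\sigma(t)$ be the position of the first marker of $t$ if this is less than $r-1$, and let $\sigma(t)=r-1$ otherwise. Each condition $\sigma(t)=l$ is LTL-definable. On the suffixes of a proper trace, $\sigma$ takes every value in $[0,r)$.

Choose a surjection $u_1\colon[0,r)\to R_1$. If $R_0\neq\emptyset$, choose a surjection $u_0\colon[0,r)\to R_0$, and otherwise let $u_0=u_1$. There is a tuple $\bar\alpha$ of LTL-formulae whose value on $t$ is $u_1(\sigma(t))$ if $t$ has colour $i$, and $u_0(\sigma(t))$ otherwise. Put $A=[\bar\alpha]_B$ and
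$$\chi_i:=\begin{cases}\mathsf G\Diamond_{c_i}A&\text{if }R_0\ne\emptyset,\\ \neg c_i\vee(c_i\wedge\mathsf FA)&\text{if }R_0=\emptyset.\end{cases}$$

Suppose $R_0\ne\emptyset$. If $T$ contains colour $i$, so does each $T[f]$. In $T[f]$, send the traces of colour $i$ to all their suffixes and leave the others in place. The resulting set of values is $R_1$, since $R_0\subseteq R_1$. Hence $T\models\chi_i$.

If instead $T$ is nonempty and lacks colour $i$, let $S$ be the team of all suffixes of its traces. By Lemma 4(1), the only possible witness for $S\models\Diamond_{c_i}A$ is the constant move $\{0\}$. The set of values of $S$ is $R_0\notin B$, so $T\not\models\chi_i$.

Suppose $R_0=\emptyset$. Then $\mathsf FA$ fails in the empty team, so $\chi_i$ requires a trace of colour $i$. Conversely, if there are such traces, their suffixes give the set of values $R_1$, and $\chi_i$ holds.

Finally, put $\mathsf{Both}:=\pi\wedge\Box_{\neg\mu}(\chi_1\wedge\chi_2)$. This forces all traces to be pointers, and on a pointer the first position satisfying $\neg\mu$ is $1$. By Lemma 4(2), the remaining requirement is that $T=\emptyset$ or $T\models\chi_1\wedge\chi_2$. ∎

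On pointers, $\mathsf{Both}$ expresses $\nabla c_1\wedge\nabla c_2$, where $\nabla$ is the nonemptiness operator of Hella and Stumpf [8].

Let $\mathcal U$ be the closure of the LTL-formulae and $\mathsf{Both}$ under $\wedge,\vee,\Diamond_\alpha,\Box_\beta$. By Lemmas 5 and 6, every formula in $\mathcal U$ is union closed.

### 3.3 Moving the pointers

Write $\bar\imath=3-i$. For $0\le k\le l\le h$, the class $\mathcal U$ is closed under the following constructions:
$$\begin{aligned}
\alpha@i&:=c_{\bar\imath}\vee\alpha,\\
\varphi\sqcup\psi&:=(\mathsf{Both}\wedge\varphi)\vee(\mathsf{Both}\wedge\psi),\\
[k,l]_i\,\varphi&:=\Box_{(c_i\wedge\mathsf Xs_l)\vee(c_{\bar\imath}\wedge\neg\mu)}\big(\neg(c_i\wedge s_k)\vee(\mathsf{Both}\wedge\varphi)\big),\\
\langle k,l\rangle_i\,\varphi&:=\Diamond_{c_i\wedge\neg\mathsf Xs_l}\big(s_k@i\wedge[0,0]_i\,\varphi\big),\\
\mathsf{next}^k_i\,\varphi&:=\Diamond_{c_i\wedge\mu}\big((\neg\mu)@i\wedge\Diamond_{c_i\wedge\neg s_k}(s_k@i\wedge\varphi)\big).
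\end{aligned}$$
Each construction uses its arguments once. For a pointer $t$, let
$$J_{k,l}(t)=\{j\mid t^j\models s_k\text{, and }t^m\not\models s_l\text{ for }1\le m\le j\}.$$
Note that $J_{0,0}(t)=\{0\}$.

**Lemma 7.** Let $\varphi\in\mathcal U$, and let $T$ be a team of pointers with colour classes $T_1,T_2$. Then $T\models[k,l]_i\varphi$ iff for all $t\in T_i$ and $j\in J_{k,l}(t)$ there is a nonempty $S_{t,j}\subseteq T_{\bar\imath}$ with $\{t^j\}\cup S_{t,j}\models\varphi$.

*Proof.* We apply Lemma 4(2). On $T_{\bar\imath}$ we have $e(t)=1$. For $t\in T_i$, let $m$ be the first positive position satisfying $s_l$. Markers are at least three apart, so $e(t)=m-1\ge2$ and $m-1$ is not a marker. Thus the positions below $e(t)$ that satisfy $s_k$ are exactly those in $J_{k,l}(t)$.

Assume $T\models[k,l]_i\varphi$, and fix $t$ and $j$. Let $g$ be $\{j\}$ at $t$, $\{1\}$ on the rest of $T_i$, and $\{0\}$ on $T_{\bar\imath}$. In the split of $T[g]$, the trace $t^j$ must lie in the part satisfying $\mathsf{Both}\wedge\varphi$. That part contains both colours and consists of pointers, whereas the traces moved by one step are not pointers. So it has the form $\{t^j\}\cup S_{t,j}$.

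Conversely, let $g$ be a move as in Lemma 4(2). It equals $\{0\}$ on $T_{\bar\imath}$. The union of the teams $\{t^j\}\cup S_{t,j}$, over $t\in T_i$ and $j\in g(t)\cap J_{k,l}(t)$, is therefore a subteam of $T[g]$. It satisfies $\mathsf{Both}\wedge\varphi$ by union closure. All remaining traces satisfy $\neg(c_i\wedge s_k)$. ∎

A *pair* is a team $P=\{x_1,x_2\}$ in which $x_i$ is a pointer of colour $i$. Let $P[i{:}j]$ be the result of replacing $x_i$ by $x_i^j$.

**Lemma 8.** Let $P$ be a pair and let $\varphi,\psi\in\mathcal U$.

1. $P\models\alpha@i$ iff $x_i\models\alpha$.
2. $P\models\varphi\sqcup\psi$ iff $P\models\varphi$ or $P\models\psi$.
3. $P\models[k,l]_i\varphi$ iff $P[i{:}j]\models\varphi$ for all $j\in J_{k,l}(x_i)$.
4. $P\models\langle k,l\rangle_i\varphi$ iff $P[i{:}j]\models\varphi$ for some $j\in J_{k,l}(x_i)$.
5. $P\models\mathsf{next}^k_i\varphi$ iff $P[i{:}j]\models\varphi$ for the least $j\ge1$ with $x_i^j\models s_k$.

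*Proof.* Claim 1 follows from Theorem 3(1). For claim 2, the only subteams of $P$ satisfying $\mathsf{Both}$ are $\emptyset$ and $P$, and $\emptyset$ satisfies every formula in $\mathcal U$. Claim 3 is a case of Lemma 7.

In claims 4 and 5, every subscript of $\Diamond$ implies $c_i$. By Lemma 4(1), the pointer $x_{\bar\imath}$ cannot move.

In claim 4, the subscript and the conjunct $s_k@i$ allow $x_i$ to move to exactly the nonempty sets $A\subseteq J_{k,l}(x_i)$. By Lemma 7, the resulting team satisfies $[0,0]_i\varphi$ iff $P[i{:}j]\models\varphi$ for every $j\in A$. Such a set $A$ exists iff a single such $j$ does.

In claim 5, the outer diamond must move $x_i$ by exactly one step. The inner one must then move it to its first position satisfying $s_k$. ∎

Let $K_0$ be the Kripke structure with an initial state labelled $\{p\}$, a second state labelled $\emptyset$, and all four transitions. Over $\mathrm{AP}=\{p\}$, every pointer belongs to $\mathrm{Traces}(K_0)$.

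**Lemma 9.** Let $\mathrm{AP}=\{p\}$, let $\varphi\in\mathcal U$, and put $\widehat\varphi:=\mathsf{Both}\wedge[0,0]_1[0,0]_2\varphi$. Every nonempty model of $\widehat\varphi$ contains a pair satisfying $\varphi$. Moreover, the following are equivalent:

1. some pair satisfies $\varphi$;
2. $\widehat\varphi$ is satisfiable;
3. $\mathrm{Traces}(K_0)\models\neg(\pi\wedge\mu\wedge c_1)\vee\big(\mathsf{Both}\wedge(c_1\vee\widehat\varphi)\big)$.

*Proof.* A nonempty model of $\widehat\varphi$ contains a pointer $x_1$ of colour 1. Lemma 7 gives a nonempty subteam $S$ of colour 2 with $\{x_1\}\cup S\models[0,0]_2\varphi$. A second application gives $\{x_1,x_2\}\models\varphi$ for each $x_2\in S$. Conversely, a pair satisfying $\varphi$ satisfies $\widehat\varphi$ by Lemma 8. So (1) and (2) are equivalent.

Assume (3). The right part of the outer split contains all pointers of colour 1, and hence also one of colour 2. The latter must lie in the part satisfying $\widehat\varphi$, which gives (2).

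Assume (1), with witness $P$. Then (3) holds by taking $P$ together with all pointers of colour 1 as the right part. ∎

## 4 Lower Bounds

### 4.1 Nested counters

Fix $n\geq 1$, let $h=n+2$, and reserve further data bits $b_0,\dots,b_{n-1}$.

A *$k$-block* of a proper trace runs from a position satisfying $s_k$ to just before the next such position. Each $(k+1)$-block is a finite sequence of $k$-blocks.

A $0$-block has *value* $0$. For $k<n$, the value of a $(k+1)$-block is the number whose binary digits, most significant first, are the values of $b_k$ at the starts of its $k$-blocks.

Every $0$-block is *sound*. For $k\le n$, a $(k+1)$-block is sound if it consists of $N_k$ sound $k$-blocks with values $0,\dots,N_k-1$, in this order. Thus, for $k\le n$, the possible values of a sound $k$-block are exactly the numbers below $N_k$. A pointer is *$k$-sound* if it satisfies $s_h$ and all $k$-blocks in its first $h$-block are sound.

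At the start of a $k$-block, the LTL-formula
$$\mathsf{rest}_k(\alpha):=\mathsf X\big((s_k\to\alpha)\,\mathsf U\,s_{k+1}\big)$$
says that $\alpha$ holds at the start of each later $k$-block of the same $(k+1)$-block. Put $\mathsf{last}_k:=\mathsf{rest}_k(\bot)$, let $\mathsf{min}_0$ and $\mathsf{max}_0$ be $\top$, and for $k<n$ let
$$\mathsf{min}_{k+1}:=\neg b_k\wedge\mathsf{rest}_k(\neg b_k),\qquad\mathsf{max}_{k+1}:=b_k\wedge\mathsf{rest}_k(b_k),\qquad b_k^+:=b_k\leftrightarrow\neg\mathsf{rest}_k(b_k).$$
At the start of a sound $k$-block, $\mathsf{min}_k$ and $\mathsf{max}_k$ test for the values $0$ and $N_k-1$. Adding one flips a digit iff all later digits are 1, so $b_k^+$ gives the digit after an increment.

Let $\mathsf{eq}_0$ and $\mathsf{suc}^i_0$ be $\top$. For $k<n$, define
$$\mathsf{cmp}^i_k(\alpha):=[k,k{+}1]_i\langle k,k{+}1\rangle_{\bar\imath}\Big(\mathsf{eq}_k\wedge\big((\alpha@i\wedge b_k@\bar\imath)\sqcup((\neg\alpha)@i\wedge(\neg b_k)@\bar\imath)\big)\Big),$$
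$$\mathsf{eq}_{k+1}:=\mathsf{cmp}^1_k(b_k),\qquad\mathsf{suc}^i_{k+1}:=\mathsf{cmp}^i_k(b_k^+).$$
For $k\le n$, define
$$\begin{aligned}\mathsf{wf}^i_k:=[k,h]_i\Big(&\big((s_{k+1}\to\mathsf{min}_k)\wedge(\mathsf{last}_k\leftrightarrow\mathsf{max}_k)\big)@i\\ &\wedge\big(\mathsf{last}_k@i\sqcup\langle k,h\rangle_{\bar\imath}(\mathsf{suc}^i_k\wedge\mathsf{next}^k_i\,\mathsf{eq}_k)\big)\Big).\end{aligned}$$
Finally, let $\mathsf{sound}_n:=s_h\wedge\bigwedge_{k\le n}(\mathsf{wf}^1_k\wedge\mathsf{wf}^2_k)$. All these formulae lie in $\mathcal U$. Since $\mathsf{eq}_k$ occurs only once in $\mathsf{cmp}^i_k$, they can be written down in time polynomial in $n$.

**Lemma 10.** Let $P=\{x_1,x_2\}$ be a pair.

1. Suppose $k\le n$ and each $x_i$ begins with a sound $k$-block of value $v_i$. Then $P\models\mathsf{eq}_k$ iff $v_1=v_2$, and $P\models\mathsf{suc}^i_k$ iff $v_{\bar\imath}\equiv v_i+1\pmod{N_k}$.
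2. $P\models\mathsf{sound}_n$ iff both pointers are $(n+1)$-sound.

*Proof.* We use Lemma 8 throughout.

(1) We use induction on $k$. The case $k=0$ is trivial, as $N_0=1$. At level $k+1$, the two modalities in $\mathsf{cmp}^i_k(\alpha)$ range over the $k$-blocks of the two given blocks. Each value below $N_k$ occurs exactly once on each side. By induction, the formula says that for every $v<N_k$, the truth value of $\alpha$ at subblock $v$ of $x_i$ equals that of $b_k$ at subblock $v$ of $x_{\bar\imath}$. For $\alpha=b_k$ this is equality, and for $\alpha=b_k^+$ it is the increment.

(2) The conjunct $s_h$ says that both pointers are $0$-sound, and $(k+1)$-soundness implies $k$-soundness. It thus suffices to show that two $k$-sound pointers are both $(k+1)$-sound iff $P\models\mathsf{wf}^1_k\wedge\mathsf{wf}^2_k$.

Assume $P\models\mathsf{wf}^i_k$, and consider a $(k+1)$-block in the first $h$-block of $x_i$. By the first line of $\mathsf{wf}^i_k$, its first subblock has value $0$, and a subblock is last iff its value is $N_k-1$. By the second line and claim 1, a subblock of value $v$ that is not last is followed by one of value $v+1$. So the block is sound.

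Conversely, assume both pointers are $(k+1)$-sound. The first line clearly holds. The second holds because the first $h$-block of $x_{\bar\imath}$ contains a $k$-block of every value below $N_k$. ∎

### 4.2 Encoding computations

**Theorem 11.** Let $B$ be a generalised atom that is not downward closed. Then satisfiability and model checking for $\mathrm{TeamLTL}^l(B)$ are TOWER(poly)-hard. This holds for union closed formulae with one proposition and, for model checking, on the fixed structure $K_0$.

*Proof.* Let $L\in\mathrm{TOWER(poly)}$. Choose a deterministic one-tape machine for $L$ such that, for some $n$ given by a polynomial in $|w|$, the input $w$ and the head stay within cells $1,\dots,N_n-2$.

Write configurations as words of length $N_n$ over a finite alphabet $\Delta$, with the state attached to the scanned symbol. Both end symbols are the blank $\flat$. A function $\delta\colon\Delta^3\to\Delta$ computes symbol $j+1$ of the next configuration from symbols $j,j+1,j+2$ of the current one. Halting configurations repeat.

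Identify the symbols of $\Delta$ with satisfiable, mutually exclusive and exhaustive Boolean combinations of further data bits. Let $\mathsf{acc}$ be the disjunction of the symbols carrying the accepting state. In the first $h$-block of an $(n+1)$-sound pointer, call the $(n+1)$-blocks *rows* and the $n$-blocks *cells*. Reading a symbol at the start of each cell, every row spells a word in $\Delta^{N_n}$.

Let the initial configuration be $a_0\cdots a_m$ followed by blanks, with $m\le|w|+1$. Define the LTL-formulae
$$\begin{aligned}
\mathsf{nx}\,\alpha&:=\mathsf X\big(\neg s_n\,\mathsf U\,(s_n\wedge\alpha)\big),\qquad\mathsf{all}(\alpha):=\alpha\wedge\mathsf X(\alpha\,\mathsf U\,s_h),\\
\mathsf{frame}&:=\bigwedge_{j\le m}\mathsf{nx}^ja_j\wedge\mathsf{nx}^m\mathsf{rest}_n(\flat)\wedge\mathsf{all}\big((s_n\wedge(s_{n+1}\vee\mathsf{last}_n))\to\flat\big)\wedge\neg\mathsf{all}\big(\neg(s_n\wedge\mathsf{acc})\big),\\
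\mathsf{skip}&:=\mathsf{last}_n\vee\mathsf{nx}\,\mathsf{last}_n\vee\mathsf{last}_{n+1},\\
\mathsf{win}_a&:=\bigvee_{\delta(x,y,z)=a}(x\wedge\mathsf{nx}\,y\wedge\mathsf{nx}^2z).
\end{aligned}$$
The formula $\mathsf{frame}$ says that the first row is the initial configuration, that every row begins and ends with a blank, and that some cell is accepting. At the start of a cell, $\mathsf{skip}$ says that the cell is one of the last two in its row or lies in the last row. Now put
$$\mathsf{step}:=[n,h]_1\Big(\mathsf{skip}@1\sqcup\langle n,h\rangle_2\Big(\mathsf{suc}^1_n\wedge\bigsqcup_{a\in\Delta}\big(\mathsf{win}_a@1\wedge\mathsf{next}^{n+1}_1\langle n,n{+}1\rangle_1(\mathsf{eq}_n\wedge a@1)\big)\Big)\Big).$$

Evaluate $\mathsf{step}$ on a pair of $(n+1)$-sound pointers. Suppose pointer 1 is moved to a cell of value $j$ where $\mathsf{skip}$ fails. By Lemma 10, pointer 2 must move to a cell of value $j+1$, and such a cell exists. Pointer 1 then moves to the next row, and within it to the unique cell of value $j+1$. This cell must carry the symbol prescribed by $\delta$. Hence $\mathsf{step}$ holds iff the inner symbols of each later row of $x_1$ follow from the preceding row by $\delta$.

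Let $\varphi_w:=\mathsf{sound}_n\wedge\mathsf{frame}@1\wedge\mathsf{step}$. This formula lies in $\mathcal U$ and is computable in polynomial time. If a pair satisfies it, the rows of $x_1$ form an accepting computation on $w$.

Conversely, an accepting computation can be written as an $h$-block of sound rows. Repeat this block forever, once with $d_0$ true at every marker and once with $d_0$ false at every marker. The resulting pair satisfies $\varphi_w$. Lemma 9 now gives both reductions. ∎

The construction also answers the question of [10] on the left-downward closed fragment, and it bounds the size of the normal form from below.

**Corollary 12.** Satisfiability and model checking for left-downward closed $\mathrm{TeamLTL}^l(\sim,⩔)$ are TOWER(poly)-hard.

*Proof.* By Lemmas 4 and 6, for $\varphi\in\mathcal U$ we have
$$\mathsf{Both}\equiv\pi\wedge\mu\wedge\big(\bot\mathbin{⩔}(\exists c_1\wedge\exists c_2)\big),\qquad\Box_\beta\varphi\equiv\neg\beta\wedge\mathsf F\beta\wedge{\sim}\Diamond_{\neg\beta}(\neg\beta\wedge{\sim}\varphi).$$
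These replacements turn the formulae of Theorem 11 into left-downward closed formulae of polynomial size. ∎

**Corollary 13.** If $B$ is not downward closed, then $\mathrm{TeamLTL}^l(B)$ has formulae of size polynomial in $n$ that have quasi-flat equivalents, all of which have size $\Omega(N_{n-1})$.

*Proof.* The formula $\widehat{\mathsf{sound}_n}$ is satisfiable. It has a quasi-flat equivalent by the previous proof and Theorem 3(3). By Lemmas 9 and 10, each of its nonempty models contains a trace with at least $N_n$ distinct suffixes.

Take a satisfiable disjunct $\alpha\wedge\bigwedge_j\exists\beta_j$ of a quasi-flat equivalent of size $m$. The formulae $\alpha$ and $\alpha\wedge\beta_j$ have ultimately periodic models with $2^{O(m)}$ distinct suffixes each [18]. These traces together form a nonempty model of the disjunct. Hence $2^{O(m)}\ge N_n$. ∎

## 5 A Translation to Monadic Second-Order Logic

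It is asked in [10] whether the quasi-flat normal form extends to all of $\mathrm{TeamLTL}^l(\sim)$. It does not, so our upper bound needs a different method.

**Example 14.** Let $\theta:=(\exists a)\,\mathsf U\,(\neg a\wedge\exists b\wedge\exists c)$. Let $t_j$ be the trace $\{a\}\{b\}\{c\}^\omega$ with a fourth proposition added at position $j$.

For $j\ne k$, the move $t_j\mapsto\{1\}$, $t_k\mapsto\{2\}$ witnesses $\{t_j,t_k\}\models\theta$, since every smaller move leaves $t_j$ in place. But $\{t_j\}\not\models\theta$. A witness would have to omit $0$ and contain both $1$ and a larger number. Then $\{1\}$ is a smaller move, and it falsifies $\exists a$.

Any finitely many LTL-formulae agree on some two of the $t_j$, so $\theta$ has no quasi-flat equivalent. The example also shows that the locality property [10, Proposition 4] needs a restriction on until. We do not use that property.

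Let $\mathfrak S$ be the structure with domain $\Sigma^\omega$, an edge from each $t$ to $t^1$, and a unary predicate for each proposition, read at position $0$. Teams are subsets of $\mathfrak S$. To express until in monadic second-order logic (MSO), we replace the quantification over moves by quantification over sets.

Write $\mathrm{Path}_W(t,u)$ if $u=t^j$ for some $j\ge0$ with $t^i\in W$ for all $i<j$. Given a team $S$, let $e_0(t)$ be the least $j\ge0$ with $t^j\in S$, and let $e_1(t)$ be the least such $j\ge1$.

**Lemma 15.** $T\models\varphi\,\mathsf U\,\psi$ iff there are teams $S,W$ and a partition of $T$ into possibly empty sets $T_0,T_1,T_2$ such that:

1. $T_0\subseteq S$, and for $t\in T_1\cup T_2$ the number $e_1(t)$ exists and $t^j\in W$ for all $j<e_1(t)$;
2. each $s\in S$ lies in $T_0$, or equals $t^{e_1(t)}$ for some $t\in T_1$, or satisfies $\mathrm{Path}_W(t,s)$ for some $t\in T_2$;
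3. $S\models\psi$;
4. if $T_1\cup T_2\ne\emptyset$, then $\varphi$ holds in every $Z\subseteq W$ that meets $\{t^j\mid j<e_1(t)\}$ for each $t\in T_1$ and meets $\{t^j\mid j\le e_0(t)\}$ for each $t\in T_2$.

*Proof.* Let $f$ witness the until. Put $S=T[f]$, $W=\{t^i\mid t\in T,\ i\in{\downarrow}f(t)\}$ and $T_0=T\setminus T_f$. For $t\in T_f$, the set $f(t)$ has a positive element, so $e_1(t)$ exists and $[0,e_1(t))\subseteq{\downarrow}f(t)$. Let $T_1$ consist of the $t\in T_f$ with $f(t)=\{e_1(t)\}$, and let $T_2=T_f\setminus T_1$. Conditions 1–3 follow.

For $t\in T_2$ we have $e_0(t)\le\min f(t)$ and $e_0(t)\in{\downarrow}f(t)$. The latter holds because $f(t)$ either has at least two elements or is $\{j\}$ with $j>e_1(t)$. Given $Z$ as in condition 4, put $g(t)=\{i\in{\downarrow}f(t)\mid t^i\in Z\}$ for $t\in T_f$. Each $g(t)$ contains a number that is at most $\min f(t)$. Thus $g<f$ and $T_f[g]=Z$, so $Z\models\varphi$.

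Conversely, assume conditions 1–4. Let $f(t)=\{0\}$ on $T_0$ and $f(t)=\{e_1(t)\}$ on $T_1$. On $T_2$ let
$$f(t)=\{j\mid t^j\in S\text{ and }t^i\in W\text{ for all }i<j\}.$$
By condition 1, this set contains $e_1(t)$ and has minimum $e_0(t)$. Hence $T_f=T_1\cup T_2$, and $T[f]=S$ by conditions 1 and 2. For any $g<f$, the team $T_f[g]$ is a subset of $W$ that meets all the sets listed in condition 4. So $f$ is a witness. ∎

**Proposition 16.** For a formula $\varphi$ with arbitrary generalised atoms, $\sim$ and $⩔$, one can compute in polynomial time an MSO-formula $\varphi^*(Z)$ such that $T\models\varphi$ iff $\mathfrak S\models\varphi^*(T)$. An MSO definition of $\mathrm{Traces}(K)$ can also be computed in polynomial time.

*Proof.* Literals, connectives and $\mathsf X$ translate directly, and $\mathsf G\varphi\equiv{\sim}\mathsf F{\sim}\varphi$. For atoms, the truth value of an argument $\alpha$ on $t$ is given by $\alpha^*(\{t\})$.

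For until, use Lemma 15, which mentions $\varphi$ and $\psi$ once each. The relation $\mathrm{Path}_W$ is reachability along edges that start in $W$, so it is MSO-definable. With $\bar S$ the complement of $S$, the other notions are definable as follows:

- $t^{e_1(t)}$ is the unique $u\in S$ with $\mathrm{Path}_{\bar S}(t^1,u)$, and $e_1(t)$ exists iff such a $u$ does;
- $\{t^j\mid j<e_1(t)\}=\{t\}\cup\{u\notin S\mid\mathrm{Path}_{\bar S}(t^1,u)\}$;
- $\{t^j\mid j\le e_0(t)\}=\{u\mid\mathrm{Path}_{\bar S}(t,u)\}$.

Finally, $t\in\mathrm{Traces}(K)$ iff there are sets $Z_v$, one for each state $v$, with two properties. First, $t$ lies in the set of the initial state. Second, each $u\in Z_v$ begins with the label of $v$ and has $u^1\in Z_{v'}$ for some successor $v'$ of $v$. ∎

The following result is proved in Appendix A.

**Proposition 17.** Given AP and an MSO-sentence $\xi$ of quantifier rank $q\ge1$, one can decide whether $\mathfrak S\models\xi$ in time $\exp_{O(q)}(|\xi|+|\mathrm{AP}|)$.

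## 6 Computational Properties

**Theorem 18.** Let $\mathcal A$ be any set of generalised atoms. The following claims hold for both model checking and satisfiability.

1. If every atom in $\mathcal A$ is downward closed, the problems for $\mathrm{TeamLTL}^l(\mathcal A)$ and $\mathrm{TeamLTL}^l(\mathcal A,⩔)$ are PSPACE-complete.
2. Otherwise, they are TOWER(poly)-complete.
3. The problems for $\mathrm{TeamLTL}^l(\mathcal A,\sim,⩔)$ are TOWER(poly)-complete.

*Proof.* Claim 1 uses the argument of [10, Theorem 17]. If $B$ is downward closed, then $[\bar\alpha]_B$ is equivalent to the Boolean disjunction, over $R\in B$, of the LTL-formulae stating that the value of $\bar\alpha$ lies in $R$. By Theorem 3, it suffices to run through all choices of disjuncts and solve an LTL instance for each. With classical negation left unexpanded, these instances have polynomial size. Both LTL problems are PSPACE-complete [18], which gives membership and hardness.

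Hardness in claims 2 and 3 is Theorem 11 and Corollary 12. For membership, Proposition 16 turns an instance into one of the sentences
$$\exists Z\,(Z\ne\emptyset\wedge\varphi^*(Z)),\qquad\exists Z\,(Z=\mathrm{Traces}(K)\wedge\varphi^*(Z)).$$
These have polynomial size, so Proposition 17 decides them within a tower of polynomial height. ∎

## 7 Conclusion

Under set semantics, downward closure is exactly the condition under which a generalised atom keeps asynchronous TeamLTL elementary. No set of explicitly given atoms yields a complexity strictly between PSPACE and TOWER(poly). In particular, an elementary fragment with inclusion atoms must restrict how the atoms are used. Three questions remain.

- What is the exact complexity if atoms may occur under $\mathsf G$ but not on the left of $\mathsf U$?
- Does the dichotomy persist if the arguments of atoms must be propositions?
- Example 14 depends on the precise definition of $g<f$, whereas the lower bound needs only Lemma 4. Is there a natural variant of this order that keeps Lemma 4 and gives every formula a quasi-flat equivalent?

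## A Proof of Proposition 17

We use two standard facts. All objects in them can be computed within the time bound of the proposition.

- **Composition [17].** There are finitely many MSO types of rank $q$. Each is described by a sentence of rank $q$ and determines the truth of every such sentence. The type of a disjoint union of two structures is computable from their types. The type of an arbitrary disjoint union depends only on the number of summands of each type, counted up to a threshold $\vartheta\le\exp_{O(q)}(|\mathrm{AP}|)$. (Each further quantifier multiplies the threshold by the number of types with one more set parameter.)
- **Automata [16, 20].** An MSO-formula of rank $O(q)$ over a full tree of fixed finite degree translates into a nondeterministic parity tree automaton, at the cost of $O(q)$ exponentials. Emptiness of such automata is decidable in exponential time.

By composition, it suffices to count the connected components of $\mathfrak S$ of each type $\tau$, up to $\vartheta$.

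**The components.** Every trace has one successor, and one predecessor with each first letter. Given a $\Sigma$-labelled path or cycle, form its *completion* by repeatedly adding fresh predecessors until each node has exactly one predecessor with each label. Let $L(w)$ be the completion of the infinite path labelled $w\in\Sigma^\omega$. Let $C(u)$ be the completion of the cycle labelled $u\in\Sigma^+$.

If $w$ is not ultimately periodic, its suffixes are distinct and its component is isomorphic to $L(w)$. The remaining components are copies of $C(u)$, one for each class of primitive words $u$ under cyclic rotation. Here a word is *primitive* if it is not a proper power. Every component is countable.

**Automata for a type.** In the full tree $(\Sigma\cup\{\#\})^*$, write $w$ or $u$ along the branch $\#^*$ using set parameters. The labelled nodes $\#^j$ form the path or cycle. The remaining nodes of the completion are the words $\#^jax$, where $\#^j$ is labelled, $x\in\Sigma^*$, and $a\in\Sigma$ does not label a predecessor of $\#^j$ on the path or cycle. Each of these nodes is labelled by its last letter and has an edge to its parent.

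This is an MSO interpretation of constant rank. We therefore obtain tree automata testing whether $L(w)$, respectively $C(u)$, has type $\tau$. All subtrees off the labelled part of the branch are unlabelled. After computing the states that accept the unlabelled tree, we can simulate the tree automata along the branch. This gives a Büchi automaton for $\{w\mid L(w)\text{ has type }\tau\}$ and a finite automaton for $\{u\mid C(u)\text{ has type }\tau\}$.

**Components without a cycle.** Test, by a product construction, whether some reachable accepting state of the Büchi automaton has two loops with different labels of equal length. If so, the automaton accepts uncountably many words, and there are infinitely many acyclic components of type $\tau$.

Otherwise, write any accepted word as $xy_1y_2\cdots$, where the $y_i$ label nonempty loops at one accepting state. Then $y_iy_j=y_jy_i$ for all $i,j$. So the $y_i$ are powers of one word, and the accepted word is ultimately periodic. In this case there is no acyclic component of type $\tau$.

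**Components with a cycle.** Primitive words in regular languages were studied by Ito et al. [9], and we include the argument we need. Let the finite automaton have $m$ states. Call $(x,y,z)$ a *pump* if:

- some accepting run on $xyz$ is in the same state before and after $y$;
- $0<|y|\le m$;
- $zx\notin\rho^*$, where $\rho$ is the primitive root of $y$.

The existence of a pump can be tested in time exponential in $m$ and $|\Sigma|$. For each $y$ and each state, use a product with the automaton for $\rho^*$.

An accepted primitive word of length greater than $m$ yields a pump. Factor it as $xyz$ around a loop of length at most $m$. Then $zx$ is nonempty, and $zx\in\rho^*$ would make the rotation $yzx$ a proper power. So if there is no pump, we count the components by listing the words of length at most $m$.

Suppose there is a pump. Put $v=zx$, and take any $k$ with $k|y|\ge|v|+2|y|$. Assume that $y^kv=\gamma^e$ with $\gamma$ primitive and $e\ge2$. Then $|\gamma|\le(k-1)|y|$, so $y^k$ has periods $|y|$ and $|\gamma|$ and length at least their sum. By the theorem of Fine and Wilf [3], the greatest common divisor of these periods is also a period. Hence $\gamma=\rho$ and $v\in\rho^*$, a contradiction. Thus the accepted word $xy^kz$ is primitive for all large $k$, and there are infinitely many components of type $\tau$.

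We have now counted the components of every type up to $\vartheta$. Composition gives the type of $\mathfrak S$, and with it the truth value of $\xi$. The counting steps add only a constant number of exponentials to the cost of building the automata, so the total time is $\exp_{O(q)}(|\xi|+|\mathrm{AP}|)$. ∎
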